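# The Exact Almost Sure Accuracy Region of Nash Equilibrium Seeking in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Players who seek a Nash equilibrium from noisy values of their own costs must keep moving away from it in order to find it. We determine how close they can nevertheless stay. We consider smooth games with a uniformly invertible Jacobian and independent Gaussian noise, and measure each player's error, probing included, on the scale $(\ln\ln k/k)^{1/4}$. For almost every value of the unknown linear and constant terms of the costs, we characterize the closure of the set of almost sure error constants that the players can attain simultaneously. The lower bound covers centralized algorithms. It is matched, within any factor $1+\varepsilon$, by a distributed algorithm that uses a common clock but no model and no communication links. For scalar actions the region has a closed form. For planar vehicles with isotropic, strongly connected coupling, the constants given by circular probing are Pareto optimal exactly when an explicit matrix is the transition matrix of a reversible Markov chain. Otherwise all vehicles do strictly better by probing along slowly rotating lines.**

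***Index Terms*—Extremum seeking, law of the iterated logarithm, lower bounds, mobile sensor networks, Nash equilibrium.**

## I. Introduction

Extremum seeking allows the players of a game to reach a Nash equilibrium without a model of their costs [1], [2]. Stanković, Johansson, and Stipanović [1] treated noisy measurements by letting the probing amplitudes vanish. Their results concern almost sure (a.s.) convergence of the actions themselves, which in a mobile sensor network are the positions of the vehicles. Each vehicle probes on a shrinking circle and selects its own amplitude. No rate is given.

This setting contains a conflict among the players. A vehicle with a small amplitude measures its gradient poorly, and the resulting error displaces the other vehicles too. The limit of performance is therefore a region of simultaneously attainable accuracies. We ask what this region is, whether it can be reached without communication links, and whether circles are the right shape for probing.

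The exponent of the rate is known. For one player, Pearlmutter [3] derived the mean square order $k^{-1/2}$ for the queries of unbiased procedures, and Shamir [4] proved minimax bounds of this order. For strongly monotone games, the mean square rate $k^{-1/3}$ of [5] was improved to $k^{-1/2}$, up to logarithms, by Ba, Lin, Zhang, and Zhou [6]. A related conflict between exploration and last-iterate convergence in matrix games is analyzed in [7]. Iterated logarithms are classical in sequential testing and stochastic approximation [8], [9]. An a.s. rate of this type, sharp in order, was recently found for binary games in which only action counts are observed [10]. We know of no earlier determination of the optimal a.s. constants in our setting, or of the trade-off among the players.

In this paper we determine both, under Assumptions (A.1)–(A.3) below and for almost every value of the linear and constant terms of the costs. Theorem 1 shows that no algorithm does better than probing schedules that are deterministic and periodic in $\ln k$. Theorem 2 shows that synchronized players can realize any such schedule with an arbitrarily small loss. It requires neither monotonicity nor the Lyapunov and boundedness assumptions of [1]. Theorem 3 decides when circular probing is Pareto optimal in isotropic planar networks. In a connected undirected network with equal noise levels, this happens for exactly one choice of radii. In a homogeneous directed ring of three or more vehicles, it never happens.

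Several ingredients are borrowed. Bounding the information by the spread of the queries about the optimum is the argument of [3]. Signaling through the plant is an old idea in decentralized control [11], and signaling through play is used in [10], [12]. Newton steps with an estimated Hessian appear in [13]. Improving a steady regime by a small periodic variation is the theme of periodic control [14].

Section II gives the problem and the algorithm. Section III proves the two bounds, and Section IV discusses special cases and limitations. Section V treats planar vehicles.

## II. Nash Equilibrium Seeking Problem and Algorithm

At time $k$, player $i\in\{1,\dots,N\}$ chooses $u_i(k)\in\mathbb R^{m_i}$ and measures
$$y_i(k)=J_i(u(k))+\nu_i(k).\tag{1}$$
Let $m=\sum_i m_i$, let $g=(\nabla_1J_1,\dots,\nabla_NJ_N):\mathbb R^m\to\mathbb R^m$, and let $R(u)$ be the Jacobian of $g$. The letters $l,p$ index scalar coordinates of $u$, with unit vectors $\mathbf e_l,\mathbf e_p$. Each coordinate is *owned* by the player who chooses it. We write $|\cdot|$ for the Euclidean and spectral norms. Vectors are ordered componentwise, and symmetric matrices by semidefiniteness.

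*Assumption on the Noise:*

(A.1) The $\nu_i(k)$ are independent over $i$ and $k$, with law $\mathcal N(0,\sigma_i^2)$, $\sigma_i>0$.

*Assumptions on the Game:*

(A.2) Each $J_i$ is convex in $u_i$ and of class $C^3$, with bounded second and third derivatives.

(A.3) $R(u)$ is invertible for all $u$, and $\sup_u|R(u)^{-1}|<\infty$.

By Hadamard's theorem [15], a $C^1$ map of $\mathbb R^m$ to itself whose Jacobian has a bounded inverse is a diffeomorphism. Hence $f=g^{-1}$ exists, both $f$ and $g$ are Lipschitz, and $u^*=f(0)$ is the unique Nash equilibrium. Put $\Gamma=R(u^*)^{-1}$.

An algorithm could simply stay at the equilibrium of one particular game, so a lower bound needs a family of games. We use the *tilted* costs
$$J_i(u)-\theta_i^Tu_i+c_i,\qquad(\theta,c)\in\mathbb R^m\times\mathbb R^N.\tag{2}$$
For these, $u^*=f(\theta)$ and $\Gamma=Df(\theta)$.

*Assumption Used Only to Attain the Constants:*

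(A.4) If $i$ owns $l$ but not $p$, and $R_{lp}(u^*)\ne0$, then $\partial_pJ_i(u^*)\neq0$.

This holds for almost every tilt. Indeed, $\varphi=\partial_pJ_i$ does not depend on the tilt, and $R_{lp}=\partial_l\varphi$. The set $\{\varphi=0,\ \partial_l\varphi\ne0\}$ is a hypersurface, so it and its image under $g$ are null sets.

### A. The Accuracy Region

For $k\ge16$ let $L_k=\ln\ln k$ and $\rho_k=(L_k/k)^{1/4}$. The *error constant* of player $i$ is
$$\ell_i=\limsup_{k\to\infty}|u_i(k)-u_i^*|/\rho_k .$$

A *schedule* is a bounded, piecewise continuous, periodic function $d=(d_1,\dots,d_N):\mathbb R\to\mathbb R^m$ for which all the matrices
$$A_i(\tau)=\int_0^\infty e^{-s/2}d_i(\tau-s)d_i(\tau-s)^T\,ds$$
are positive definite. Note that $A_i'=-A_i/2+d_id_i^T$. With $S=\operatorname{diag}\{A_i/\sigma_i^2\}$, define
$$r_i(d)=\sup_\tau\ \max\big\{|d_i(\tau)+(\Gamma z)_i|:\ z^TS(\tau)z\le2\big\}.\tag{3}$$
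One should think of $\pm\rho_kd_i(\ln k)$ as the probe, $S$ as the accumulated information, and $\rho_kz$ as the error in the estimate of $g$.

The *accuracy region* $\mathcal R(\Gamma)$ is the closure of
$$\{r\in\mathbb R^N:\ r\ge r(d)\text{ for some schedule }d\}.$$
It does not contain the origin: since $A_i\le2r_i(d)^2I$, small values of all the $r_i(d)$ would make the ellipsoid in (3) large.

### B. The Algorithm

The players share a clock and know their indices and the dimensions $m_j$. They know nothing about the costs or the noise levels. Fix a schedule $d$ and $\varepsilon>0$. For a step $h$ dividing the period, put
$$d_{i,n}=d_i(nh),\qquad \bar A_{i,n}=\sum_{t=-\infty}^{n-1}he^{(t-n)h/2}d_{i,t}d_{i,t}^T .$$
These are Riemann sums, so we can fix $h$ small enough that
$$e^{h/2}\le1+\varepsilon,\qquad A_i(nh)\le(1+\varepsilon)\bar A_{i,n}\quad\text{for all }i,n.\tag{4}$$

Epoch $n\geq n_0$ consists of the times $k_n\le k<k_{n+1}$, where $k_n=\lceil e^{nh}\rceil$. Write $\varrho_n=\rho_{k_n}$ and $\beta_n=k_n^{-1/4}=o(\varrho_n)$. Player $i$ holds a center $x_{i,n}$ and a prediction $\bar g_{i,n}$ of $g_i(x_n)$, both initialized arbitrarily. It plays its center unless told otherwise.

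The epoch is divided by a fixed timetable into *blocks* of constant action. A *reading* is a player's average measurement over a block.

*Step 1 (gradient).* Use $T_n=2^N\lfloor 2^{-N}hk_n\rfloor$ times, in equal blocks indexed by $s\in\{\pm1\}^N$. In block $s$, player $i$ plays $x_{i,n}+s_i\varrho_nd_{i,n}$. Let $Y_{i,n}$ be the average of $s_iy_i/\varrho_n$ over these times, and set
$$\hat g_{i,n}=\bar g_{i,n}+h(\bar A_{i,n}+hd_{i,n}d_{i,n}^T)^{-1}d_{i,n}(Y_{i,n}-d_{i,n}^T\bar g_{i,n}).\tag{5}$$
Project $\hat g_{i,n}$ on the ball of radius $n^{-4/5}$ about the origin, and round its entries toward zero to multiples of $1/k_n$. Call the result $v_{i,n}$, and put $\bar g_{i,n+1}=\hat g_{i,n}-v_{i,n}$.

*Step 2 (Jacobian).* For each ordered pair $(l,p)$, play the four points $x_n+\beta_n(\pm\mathbf e_l\pm\mathbf e_p)$ in blocks of length $\lfloor c_0k_n\rfloor$. The owner of $l$ sums its four readings, weighted by the product of the two signs, and divides by $4\beta_n^2$. It averages this quantity over the last $\lfloor\sqrt n\rfloor$ epochs (or all epochs so far, if fewer). It truncates the average to $[-n,n]$ and rounds to the nearest multiple of $n^{-1/5}$. The result is $\hat R_{lp}$.

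*Step 3 (signaling).* The message of player $i$ consists of $v_{i,n}$ and its rows of $\hat R$. A table with a field for each player's message has $O(n)$ bits. There are $N$ rounds, each with one slot for every ordered pair $(l,p)$ having different owners.

In this slot, the owner of $p$ sends the pilot bits $0,1$ followed by the table of messages it knows, and then repeats the whole word. A bit $b$ is sent by adding $b\beta_n$ to coordinate $p$ for a block of length $\lfloor c_0k_n/n\rfloor$.

The owner of $l$ listens only if $\hat R_{lp}\neq0$. If its first two pilot readings differ by more than $4n\beta_n^2$, it uses the first copy. Otherwise it *steps aside*, adding $n^2\beta_n$ to coordinate $l$ during the second copy, and uses that copy. It decodes each bit by the nearer pilot reading of the copy used.

*Step 4 (Newton step).* Let $\mathcal V$ be the set of players whose messages $i$ now holds, including itself. Player $i$ solves $\hat R_{\mathcal V\mathcal V}\zeta=v_{\mathcal V,n}$. If the solution is unique and $|\zeta_i|\le n^{-3/4}$, it sets $x_{i,n+1}=x_{i,n}-\zeta_i$. Otherwise it keeps its center.

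For large $n$, Step 1 leaves at least $h^2k_n/3$ times unused. The timetable therefore fits when $c_0$ is small and $n_0$ is large.

## III. Convergence Analysis

We first state four lemmas, whose proofs are in the Appendix. Lemmas 1 and 2 serve the lower bound, and Lemmas 3 and 4 concern the algorithm above.

In the lower bound, an *algorithm* is any measurable rule that computes $u(k)$ from an independent random seed and the earlier measurements of all players. Let $\mathcal F_k$ be the $\sigma$-algebra generated by these data. The rule may depend on the $J_i$ and $\sigma_i$, but not on the tilt in (2). In Lemmas 1 and 2, the tilt $(\theta,c)$ is standard Gaussian.

*Lemma 1:* Given $\mathcal F_k$, the vector $\theta$ is Gaussian, with some mean $\mu_k$ and covariance $P_k=\operatorname{diag}\{P_{i,k}\}$. For every $b\in\mathbb R^{m_i}$,
$$P_{i,k}^{-1}\le I+bb^T+\sigma_i^{-2}\sum_{s<k}(u_i(s)-b)(u_i(s)-b)^T.$$

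Fix $r\in(0,\infty)^N$, $k_0\ge16$, and $\varepsilon\in(0,1)$. Define the norm $\|x\|=\max_i|x_i|/r_i$ and the event
$$\mathcal G=\{\|u(k)-u^*\|\le\rho_k\text{ for all }k\ge k_0\}.$$
Put $t_k=\sqrt{2L_k}-1$ and $\mathcal C_k=\{\mu_k+P_k^{1/2}z:|z|\le t_k\}$. Call the time $k$ *safe* if
$$\|u(k)-f(\vartheta)\|\le(1+2\varepsilon)\rho_k\quad\text{for all }\vartheta\in\mathcal C_k.$$
Since $g$ is Lipschitz, safe times satisfy
$$t_k^2P_k\le C\rho_k^2I,\tag{6}$$
with $C$ independent of $\varepsilon$. Define the *windows* $I_n=\{k:e^n\le k<e^{n+1}\}$ and
$$X_n=\sum_{k\in I_n,\ k\text{ safe}}\frac{|\theta-\mu_k|^2}{k\rho_k^2}.$$
A window is *good* if all its times are safe and $X_n\le\varepsilon^2$.

*Lemma 2:* Almost surely on $\mathcal G$, for every $M$ there are arbitrarily late runs of $M$ consecutive good windows.

*Lemma 3:* Under (A.1)–(A.3), the algorithm of Section II-B satisfies, a.s. for all large $n$,
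$$g(x_{n+1})=g(x_n)-v_n+\eta_n,\qquad|\eta_n|\le Cn^{-1/5}|v_n|.\tag{7}$$
If (A.4) holds and $x_n-u^*=O(\varrho_n)$, then a.s. the players step aside only finitely often.

Let $\xi_{i,n}$ be the contribution of the noise to $Y_{i,n}$. Starting from $Z_{i,n_0}=0$, define
$$Z_{i,n+1}=e^{-h/2}(Z_{i,n}-hd_{i,n}\xi_{i,n}),\qquad z_{i,n}=\bar A_{i,n}^{-1}Z_{i,n}/\varrho_n.$$

*Lemma 4:* Almost surely, $\xi_n=O(\varrho_n)$ and $\limsup_nz_n^TS(nh)z_n\le2(1+\varepsilon)$.

*Theorem 1:* Let (A.1)–(A.3) hold, and fix any algorithm. For Lebesgue almost every $(\theta,c)$, in the game (2), almost surely either $\max_i\ell_i=\infty$ or $\ell\in\mathcal R(\Gamma)$.

*Proof:* Take the tilt standard Gaussian. It suffices to show that $r\in\mathcal R(\Gamma)$ a.s. on $\mathcal G$. Indeed, if $\ell$ is finite, then for every rational $r>\ell$ the event $\mathcal G$ occurs for some $k_0$. The region is closed, and Fubini's theorem gives the claim for almost every tilt.

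Fix a path in $\mathcal G$ on which Lemma 2 holds. We extract a schedule from this path. Below, constants do not depend on $\varepsilon$ or $M$. For $k\ge k_0$ and $\ln k\le\tau<\ln(k+1)$, put
$$D(\tau)=\frac{u(k)-u^*}{\rho_k},\qquad d(\tau)=\frac{u(k)-f(\mu_k)}{\rho_k},\qquad\Lambda(\tau)=\frac{P_k^{-1}}{k\rho_k^2},$$
and let
$$B(\tau)=\int_{\ln k_0}^\tau e^{(s-\tau)/2}\operatorname{diag}\{\sigma_i^{-2}D_i(s)D_i(s)^T\}\,ds.$$
Both $D$ and $B$ are bounded.

For integers $k_0\le s<k$ we have $\rho_s^2/(k\rho_k^2)\le(sk)^{-1/2}$, while
$$\int_{\ln s}^{\ln(s+1)}e^{(t-\ln k)/2}dt=(sk)^{-1/2}(1+O(1/s)).$$
Lemma 1 with $b=u_i^*$ therefore gives
$$\Lambda(\tau)\le B(\tau)+o(1)I.\tag{8}$$

At safe times, (6) and the identity $k\rho_k^4=L_k$ give $\Lambda\ge C^{-1}I$. At these times also $\|d\|\le3$ and $|\mu_k-\theta|\le C\rho_k$. Hence $f(\mu_k+\rho_kz)=f(\mu_k)+\rho_k\Gamma z+o(\rho_k)$, uniformly for bounded $z$. Moreover,
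$$\mathcal C_k=\{\mu_k+\rho_kz:\ z^T\Lambda z\le t_k^2/L_k\},\qquad t_k^2/L_k\to2.$$
This ellipsoid is symmetric about $\mu_k$. Thus, at all sufficiently late safe times,
$$\|d(\tau)+\Gamma z\|\le1+3\varepsilon\quad\text{whenever }z^T\Lambda(\tau)z\le2.\tag{9}$$

Now take a late run of $M$ good windows, viewed as intervals of $\tau$. Each has length between $1/2$ and $2$. Since $B$ is bounded, for $M$ large enough there are two window endpoints $\tau_1<\tau_2$ in the run with $|B(\tau_1)-B(\tau_2)|\le\varepsilon$. Replace $d$ by the periodic extension of its restriction to $[\tau_1,\tau_2)$, and let $S$ be the associated matrix.

On $[\tau_1,\tau_2]$, the difference $H=S-B$ satisfies
$$H'=-H/2+\operatorname{diag}\{\sigma_i^{-2}(d_id_i^T-D_iD_i^T)\}.$$
Over each window, $\int|d-D|^2\le CX_n\le C\varepsilon^2$, so the norm of the forcing term has integral at most $C\varepsilon$. Summing a geometric series gives
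$$|H(\tau)-e^{(\tau_1-\tau)/2}H(\tau_1)|\le C\varepsilon.$$
Periodicity of $S$ gives $|H(\tau_2)-H(\tau_1)|\le\varepsilon$, and $\tau_2-\tau_1\ge1/2$. It follows that $|H(\tau_1)|\le C\varepsilon$, and then that $|H|\le C\varepsilon$ throughout.

By (8) and $\Lambda\ge C^{-1}I$, we obtain $S\ge(1-C\varepsilon)\Lambda$ on $[\tau_1,\tau_2)$. For small $\varepsilon$, therefore, $d$ is a schedule, and every $z$ with $z^TSz\le2$ lies within $C\varepsilon$ of the ellipsoid in (9). Hence $r(d)\le(1+C\varepsilon)r$. Letting $\varepsilon\to0$ along a sequence proves $r\in\mathcal R(\Gamma)$. ∎

*Theorem 2:* Fix a schedule $d$ and $\varepsilon>0$, and run the algorithm of Section II-B. In every game satisfying (A.1)–(A.3), from every initial condition, almost surely
$$u(k)-u^*=O(k^{-1/4}\ln^2k),\qquad\sum_k|u(k+1)-u(k)|<\infty.$$
If (A.4) also holds, then $\ell\le(1+\varepsilon)r(d)$ almost surely.

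*Proof:* Expand $J_i$ to second order about $x_n$. Averaging against $s_i$ in Step 1 removes the constant term, the quadratic terms, and the linear terms of the other players. Thus
$$Y_{i,n}=d_{i,n}^Tg_i(x_n)+\xi_{i,n}+O(\varrho_n^2).$$
Let $e_n=g(x_n)-\bar g_n$. By (5), (7), and Lemma 4,
$$e_{n+1}=e_n-(\hat g_n-\bar g_n)+\eta_n,\qquad\hat g_n-\bar g_n=O(|e_n|+\varrho_n).\tag{10}$$
Multiply block $i$ of the first equation by $\bar A_{i,n+1}=e^{-h/2}(\bar A_{i,n}+hd_{i,n}d_{i,n}^T)$. This gives
$$\bar A_{i,n+1}e_{i,n+1}=e^{-h/2}(\bar A_{i,n}e_{i,n}-hd_{i,n}\xi_{i,n})+O(\varrho_n^2+|\eta_n|).$$
Hence $V_{i,n}=\bar A_{i,n}e_{i,n}-Z_{i,n}$ satisfies
$$|V_{n+1}|\le e^{-h/2}|V_n|+C(\varrho_n^2+n^{-1/5}|v_n|),\qquad e_n=\varrho_nz_n+O(|V_n|).\tag{11}$$
The sequence $z_n$ is bounded by Lemma 4.

We next show that the projection in Step 1 becomes inactive. Since $v_n=O(n^{-4/5})$, (11) gives $V_n=O(1/n)$, and (10) gives $\hat g_n-\bar g_n=O(1/n)$. For large $n$, therefore,
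$$|\bar g_{i,n+1}|\le\big(|\bar g_{i,n}|-\tfrac12n^{-4/5}\big)_++C/k_n.$$
As $\sum n^{-4/5}=\infty$, the positive part vanishes at some large $n$, and then at every later one. So $\bar g_n=O(1/k_n)$.

It follows from (10) and (11) that $v_n=\hat g_n-\bar g_{n+1}=O(|V_n|+\varrho_n)$. Substituting this in (11),
$$|V_{n+1}|\le(e^{-h/2}+o(1))|V_n|+o(\varrho_n).$$
Because $\varrho_{n+1}/\varrho_n\to e^{-h/4}>e^{-h/2}$, we get $V_n=o(\varrho_n)$. Thus $g(x_n)=\varrho_n(z_n+o(1))$, and
$$x_n-u^*=\varrho_n(\Gamma z_n+o(1)).\tag{12}$$
In epoch $n$ the actions change $O(n)$ times and stay within $O(n^2\beta_n)$ of $u^*$. This proves the first two claims.

Under (A.4), stepping aside eventually stops, by Lemma 3. Since $\beta_n=o(\varrho_n)$, each time $k$ in epoch $n$ then satisfies
$$u_i(k)-u_i^*=\varrho_n\big(sd_{i,n}+(\Gamma z_n)_i+o(1)\big)$$
for some $s\in\{-1,0,1\}$. By symmetry and convexity, (3) bounds $|s'd_{i,n}+(\Gamma z)_i|$ by $r_i(d)$ whenever $|s'|\le1$ and $z^TS(nh)z\le2$. Lemma 4 now gives
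$$|u_i(k)-u_i^*|\le\varrho_n\big(\sqrt{1+\varepsilon}\,r_i(d)+o(1)\big).$$
Finally, $\varrho_n/\rho_k\le e^{h/4}+o(1)\le\sqrt{1+\varepsilon}+o(1)$ by (4). ∎

*Remark 1 (Exactness):* Since (A.4) holds for almost every tilt, the two theorems identify $\mathcal R(\Gamma)$ as the closure of the attainable set. Pooling the measurements, and knowing everything except the tilt, does not improve any constant.

*Remark 2 (Vehicle Dynamics):* Theorem 1 allows the positions to be arbitrary functions of past measurements. Under (A.1)–(A.3) it therefore covers the single integrator, double integrator, and unicycle schemes of [1], with any gains, frequencies, and washout filters.

## IV. Discussion

Suppose that all $m_i$ are equal and $\Gamma=[\gamma_{ij}]\otimes I$. Define
$$W=[w_{ij}],\qquad w_{ij}=\gamma_{ij}^2\sigma_j^2.$$
Evaluating the support function of the ellipsoid in (3) gives
$$r_i(d)=\sup_\tau\max_{|v|=1}\Big\{v^Td_i+\Big(2\sum_jw_{ij}\,v^TA_j^{-1}v\Big)^{1/2}\Big\}.\tag{13}$$

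*1) Scalar Actions:* Here (13) applies to every game.

*Corollary 1:* If all $m_i=1$, then $r\in\mathcal R(\Gamma)$ if and only if there is $a\in(0,\infty)^N$ with
$$r_i\ \ge\ a_i+\Big(\sum_j\frac{w_{ij}}{a_j^2}\Big)^{1/2},\qquad i=1,\dots,N.\tag{14}$$

*Proof:* The constant schedule $d=a$ has $A_j=2a_j^2$ and attains the right-hand side. For any schedule, take $a_j=\sup|d_j|$. Then $A_j\le2a_j^2$, so $r(d)$ satisfies (14). The set described by (14) is closed: no column of $W$ vanishes, so bounded $r$ confines $a$ to a compact subset of $(0,\infty)^N$. ∎

For one player, the best constant is $2\sqrt{\sigma/J''(u^*)}$. For several players, increasing $a_j$ helps every other player $i$ with $\gamma_{ij}\neq0$, while only player $j$ bears the added displacement.

*2) Games That Defeat Gradient Play:* For three players let $R=(2I-\mathbf 1\mathbf 1^T)\otimes I_2$. Then $R^{-1}=\frac12(I-\mathbf 1\mathbf 1^T)\otimes I_2$ has zero diagonal blocks. Hence $\operatorname{tr}(KR)^{-1}=0$ for every invertible block diagonal $K$. No choice of the gains and phases in [1] makes $-KR$ Hurwitz, yet Theorem 2 applies.

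*3) Limitations:* Theorem 2 assumes a common clock and direct control of the actions, which [1] does not require. The noise model is also narrower than that of [1]. The algorithm establishes an asymptotic limit, and its transient may be extremely long. When (A.4) fails, we prove convergence but do not claim the constants.

## V. Applications to Mobile Sensor Networks

Throughout this section, $m_i=2$ and $\Gamma=[\gamma_{ij}]\otimes I_2$.

### A. Circular and Rotating Probes

A cosine–sine pair of fixed frequency, as in [1], turns arbitrarily fast on the scale $\tau=\ln k$ and spreads the probes uniformly over a circle. With radii $a_i\rho_k$, this corresponds to $A_i=a_i^2I$ in (13). We therefore define the *circular constants* by
$$r_i^\circ(a)=a_i+b_i,\qquad b_i=\Big(2\sum_j\frac{w_{ij}}{a_j^2}\Big)^{1/2}.$$
Corollary 1 might suggest that these describe the whole region. In general they do not.

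For a schedule $d$, let $T_{ij}$ be the mean over a period of $d_i^TA_j^{-1}d_i$. The following lemma is proved in the Appendix.

*Lemma 5:* For all $i,j$ and $t>0$, we have $tT_{ij}+T_{ji}/t\ge2$.

*Theorem 3:* Let $W$ be irreducible. For $a\in(0,\infty)^N$, let $Q=[q_{ij}]$ with $q_{ij}=2w_{ij}/(a_i^2a_j^2)$.

(a) Every $r^\circ(a)$ lies in $\mathcal R(\Gamma)$. Every schedule satisfies $r(d)\ge r^\circ(a)/\sqrt2$ for some $a$.

(b) If $Q$ is the transition matrix of a reversible Markov chain, then $r^\circ(a)$ is a minimal element of $\mathcal R(\Gamma)$.

(c) Otherwise, some schedule has $r_i(d)<r_i^\circ(a)$ for every $i$.

*Proof:* For $\lambda,\psi\in\mathbb R^N$ and small $\delta>0$, consider
$$d_j(\tau)=a_je^{\delta\lambda_j}(\cos\chi_j,\sin\chi_j)^T,\qquad\chi_j=\frac\tau{4\delta}+\frac{\psi_j}2.\tag{15}$$
Let $F(\phi)=\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix}$. Then $d_jd_j^T=\frac12|d_j|^2(I+F(2\chi_j))$. Since
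$$\tfrac12\int_0^\infty e^{-s/2}e^{-\mathrm is/(2\delta)}ds=\frac{\delta}{\delta+\mathrm i}=-\mathrm i\delta+O(\delta^2),$$
we have, uniformly in $\tau$,
$$A_j^{-1}=a_j^{-2}\big((1-2\delta\lambda_j)I-\delta F(2\chi_j-\pi/2)\big)+O(\delta^2).$$

As a function of the angle of $v$, the square root in (13) has Lipschitz constant $O(\delta)$. The term $v^Td_i$ falls quadratically away from $v=d_i/|d_i|$. This $v$ therefore attains the maximum up to $O(\delta^2)$, and it gives $v^TF(2\chi_j-\pi/2)v=\sin(\psi_j-\psi_i)$. With
$$K_{ij}=a_iq_{ij}/b_i,\qquad s_i=\sum_jK_{ij}\sin(\psi_j-\psi_i),$$
we obtain
$$r_i(d)=r_i^\circ(a)+\delta a_i\big((I-K)\lambda-s/2\big)_i+O(\delta^2).\tag{16}$$

(a) Letting $\delta\to0$ gives the first claim. For the second, put $a_j=\sup|d_j|$. Then $\operatorname{tr}A_j\le2a_j^2$, so $\operatorname{tr}A_j^{-1}\ge2/a_j^2$. The matrix $2\sum_jw_{ij}A_j^{-1}$ thus has an eigenvalue of at least $b_i^2$. At every $\tau$, the vectors $(\Gamma z)_i$ in (3) include a pair $\pm x$ with $|x|\ge b_i$. The parallelogram law gives $r_i(d)^2\ge a_i^2+b_i^2\ge r_i^\circ(a)^2/2$.

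(b) Where $d_i\neq0$, take $v=d_i/|d_i|$ in (13) and apply the arithmetic–geometric mean inequality. This yields $(r_i(d)/2)^4\ge2\sum_jw_{ij}d_i^TA_j^{-1}d_i$, which also holds where $d_i=0$. Averaging over a period,
$$(r_i(d)/2)^4\ge2\sum_jw_{ij}T_{ij}.\tag{17}$$
Let $\pi>0$ be the stationary distribution of $Q$, so that $\pi_iq_{ij}=\pi_jq_{ji}$. Pairing $(i,j)$ with $(j,i)$ and using Lemma 5,
$$\sum_i\pi_i\Big(\frac{r_i(d)}{2a_i}\Big)^4\ge\sum_{i,j}\pi_iq_{ij}\frac{a_j^2}{a_i^2}T_{ij}\ge\sum_{i,j}\pi_iq_{ij}=1.$$
The resulting inequality extends to every $r\in\mathcal R(\Gamma)$. The row sums of $Q$ are $b_i^2/a_i^2$, so $b=a$ and $r^\circ(a)=2a$. This point gives equality and is therefore minimal.

(c) By (16), it suffices to find $\lambda,\psi$ with $(I-K)\lambda-s/2<0$. The matrix $K$ is nonnegative and irreducible. If its spectral radius is not $1$, take $\psi=0$ and let $\lambda$ be plus or minus its Perron vector.

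Suppose the spectral radius is $1$, and let $\pi>0$ satisfy $\pi^TK=\pi^T$ and $\pi^T\mathbf 1=1$. If $[\pi_iK_{ij}]$ were symmetric, then $K$ would have row sums $1$. These row sums are $b_i/a_i$, so $Q=K$ would be stochastic and reversible, contrary to assumption. Consequently,
$$\pi^Ts=\sum_{i<j}(\pi_iK_{ij}-\pi_jK_{ji})\sin(\psi_j-\psi_i)$$
is a nonzero odd function of $\psi$. Choose $\psi$ with $\pi^Ts>0$. The Perron eigenvalue is simple, so the range of $I-K$ is $\pi^\perp$. We can thus solve $(I-K)\lambda=\frac12(s-(\pi^Ts)\mathbf 1)$, which gives $(I-K)\lambda-s/2<0$. ∎

In (15), each vehicle probes along a line whose angle grows like $\ln k$. The gain comes from the phase lags. A vehicle probes in a direction that the vehicles influencing it have recently measured, and in which its own target is therefore less uncertain.

### B. Connectivity Control

Consider the connectivity game [1, eq. (61)] with isotropic local goals:
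$$J_i=\kappa_i|u_i|^2-\theta_i^Tu_i+c_i+\sum_j\omega_{ij}|u_i-u_j|^2,\qquad\kappa_i>0,\ \omega_{ij}\ge0.$$
Here $[\gamma_{ij}]=\frac12(\operatorname{diag}\{\kappa_i\}+\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of the weights $\omega_{ij}$. For a strongly connected graph, all $\gamma_{ij}$ are positive. Let $r_*=\min\{t:t\mathbf 1\in\mathcal R(\Gamma)\}$ be the best constant common to all vehicles.

*Corollary 2:* Let the graph be connected, the weights symmetric, and the $\sigma_i$ equal. Then $r^\circ(a)$ is minimal in $\mathcal R(\Gamma)$ for exactly one $a$, and
$$2\big(2\lambda_{\max}(W)\big)^{1/4}\le r_*\le2\Big(2\max_i\sum_jw_{ij}\Big)^{1/4}.\tag{18}$$
The bounds coincide when $W$ has equal row sums, as on homogeneous rings and tori.

*Proof:* Both $W$ and $Q$ are symmetric. With $x_i=a_i^{-2}$, the matrix $Q$ is stochastic exactly when $2x_i(Wx)_i=1$ for all $i$. This is a matrix scaling problem [16]. Its solutions are the critical points of $x^TWx-\sum_i\ln x_i$, which is strictly convex and coercive in the variables $\ln x_i$. Hence there is exactly one.

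For the upper bound in (18), take all $a_i^4$ equal to twice the largest row sum of $W$. For the lower bound, let $\phi>0$ be the unit Perron vector of $W$. Multiply (17) by $\phi_i^2$, sum over $i$, and use Lemma 5 with $t=\phi_i/\phi_j$. This gives $\max_i(r_i(d)/2)^4\ge2\phi^TW\phi$. ∎

*Example 1:* The first simulation in [1] has three vehicles on a path, with unit weights, $\kappa_i=1$, and $\sigma_i^2=0.1$. For this network,
$$W=\frac{1}{2560}\begin{bmatrix}25&4&1\\4&16&4\\1&4&25\end{bmatrix},\qquad\lambda_{\max}(W)=\frac{21+\sqrt{57}}{2560}.$$
Hence $0.772<r_*<0.783$.

No circular choice attains $r_*$. If $r^\circ(a)\le r_*\mathbf 1$, then Theorem 3(c) forces $Q$ to be stochastic, so $r^\circ(a)=2a$. The row sums of $W$ differ, so $a$ is not constant, and $r_j^\circ(a)<r_*$ for some $j$. A small increase of $a_j$ then puts all three constants below $r_*$, a contradiction.

*Example 2:* On a directed ring with $\omega_{i,i+1}=1$ and $\kappa_i=\kappa$, the entry $\gamma_{i,i+s}$ is proportional to $(1+\kappa)^{-s}$ for $0\le s<N$. For $N\ge3$, the products of the $q_{ij}$ around the ring in the two directions differ, whatever the radii and noise levels. So $Q$ is never reversible, and every circular choice can be improved for all vehicles at once.

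## VI. Conclusion

Under (A.1)–(A.3), and for almost every tilt of the costs, we have determined the closure of the set of a.s. error constants attainable in Nash equilibrium seeking. Synchronized players can approach every point of it from their own measurements, with finite total travel. Constant schedules suffice for scalar actions. In isotropic, strongly connected planar networks, circular probing is Pareto optimal only under a reversibility condition.

We leave open a closed form for the full planar region, and whether distributed algorithms can attain the same constants when (A.4) fails.

## Appendix

*Proof of Lemma 1:* The actions are functions of the seed and earlier measurements. By Bayes' rule, the conditional density of $(\theta,c)$ is proportional to
$$\prod_i\exp\Big(-\tfrac12\Big[|\theta_i|^2+c_i^2+\sigma_i^{-2}\sum_{s<k}\big(y_i(s)-J_i(u(s))+\theta_i^Tu_i(s)-c_i\big)^2\Big]\Big).$$
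This is a product of Gaussian densities. Integrating out $c_i$ takes a Schur complement, so
$$w^TP_{i,k}^{-1}w=\min_t\Big\{|w|^2+t^2+\sigma_i^{-2}\sum_{s<k}(w^Tu_i(s)-t)^2\Big\}.$$
Choose $t=w^Tb$. ∎

*Proof of Lemma 2:* Fix $\delta\in(0,1)$. Call $k\ge k_0$ *regular* if:

1. $\|u(s)-u(s')\|\le\rho_s+\rho_{s'}$ for all $k_0\le s,s'\le k$;
2. $\Pr(\|u(k)-u^*\|\le\rho_k\mid\mathcal F_k)>\delta$;
3. $\Pr(\theta\in\mathcal C_k\mid\mathcal F_k)>1-\delta$.

Regularity and safety are $\mathcal F_k$-measurable. Since $t_k\to\infty$, condition 3 holds for all large $k$. By martingale convergence, all large $k$ are regular a.s. on $\mathcal G\cap\{\Pr(\mathcal G\mid\mathcal F_\infty)>\delta\}$.

Suppose $k$ is regular and unsafe. By condition 2, the conditional Gaussian law gives mass more than $\delta$ to a set of diameter $O(\rho_k)$. Hence $|P_k^{1/2}|\le C\rho_k$, with $C$ depending on $\delta$. By conditions 2 and 3, $\mathcal C_k$ contains a point $\vartheta$ with $\|u(k)-f(\vartheta)\|\le\rho_k$. Since $\mathcal C_k$ is connected and $k$ is unsafe, it also contains a point $\vartheta_0$ where this norm equals $(1+2\varepsilon)\rho_k$.

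For a small constant $\alpha\in(0,1]$, the norm stays within $\varepsilon\rho_k$ of that value on $\{\vartheta_0+P_k^{1/2}z:|z|\le\alpha\}$. This set has conditional probability at least $c'e^{-(t_k+1)^2/2}=c'/\ln k$, for a constant $c'>0$. Therefore the event
$$E_k=\{(1+\varepsilon)\rho_k\le\|u(k)-u^*\|\le4\rho_k\}$$
has conditional probability at least $c'/\ln k$.

Now suppose that $k<k'$ are regular and that both $E_k$ and $E_{k'}$ occur. Then
$$(1+\varepsilon)\rho_k\le\|u(k)-u(k')\|+\|u(k')-u^*\|\le\rho_k+5\rho_{k'}.$$
Since $L_k/\sqrt k$ decreases for $k\ge16$, we have $\rho_{k'}/\rho_k\le(k/k')^{1/8}$. Hence $k'/k\le(5/\varepsilon)^8$.

Let $j_n$ be the first regular unsafe time in $I_n$, or $\infty$ if there is none. By the last bound, the number of $n$ for which $j_n<\infty$ and $E_{j_n}$ occurs is bounded by a deterministic constant. Taking expectations gives
$$\sum_n\frac{\Pr(j_n<\infty)}{n+1}<\infty.$$
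Thus $\sum_n\mathbf 1\{j_n<\infty\}/(n+1)$ converges a.s., and by Kronecker's lemma $\{n:j_n<\infty\}$ has density zero. We have $\Pr(\mathcal G\mid\mathcal F_\infty)>0$ a.s. on $\mathcal G$. Letting $\delta\to0$ along a sequence shows that, a.s. on $\mathcal G$, the windows containing an unsafe time have density zero.

Finally, (6) gives $\mathbb EX_n\le C\sum_{k\in I_n}1/(kt_k^2)\to0$. By Fatou's lemma, the Cesàro means of $X_n$ have lower limit zero a.s. Hence, a.s. on $\mathcal G$, the windows that are not good have lower density zero. If every sufficiently late run of $M$ windows contained one, that lower density would be at least $1/M$. ∎

*Proof of Lemma 3:* The quantity formed in Step 2 of epoch $t$ equals $R_{lp}(x_t)+O(\beta_t)$ plus centered Gaussian noise of variance $O(1/(k_t\beta_t^4))=O(1)$. These noises are independent over $t$, because the timetable is deterministic. By the cap in Step 4, the centers move by $O(n^{-1/4})$ over $\lfloor\sqrt n\rfloor$ epochs. The averaged noise has variance $O(n^{-1/2})$.

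By the Borel–Cantelli lemma, the average is a.s. $R_{lp}(x_n)+o(n^{-1/5})$. For large $n$, therefore,
$$\hat R=R(x_n)+O(n^{-1/5}),\qquad\hat R_{lp}\ne0\ \Rightarrow\ |R_{lp}(x_n)|\ge\tfrac13n^{-1/5}.\tag{19}$$

Step 3 has $O(n)$ readings, each with noise variance $O(n\beta_n^4)$. By the same lemma, a.s. for large $n$ all their errors are at most $n\beta_n^2$. Decoding is then correct whenever the pilot readings differ by more than $4n\beta_n^2$.

Suppose player $i$ listens in slot $(l,p)$, and put $\Delta(x)=J_i(x+\beta_n\mathbf e_p)-J_i(x)$. If it steps aside, then $|\Delta(x_n)|\le6n\beta_n^2$. On the other hand,
$$\Delta(x_n+n^2\beta_n\mathbf e_l)-\Delta(x_n)=n^2\beta_n^2\big(R_{lp}(x_n)+O(n^2\beta_n)\big),$$
which by (19) has magnitude at least $n^{9/5}\beta_n^2/4$ for large $n$. The second pair of pilots is therefore sufficiently separated, and all decoding is eventually correct.

Draw an arc from $j$ to $i$ when block $(i,j)$ of $\hat R$ is nonzero. After $N$ rounds, the set $\mathcal V$ of player $i$ consists of all players with a path to $i$. The rows of $\hat R$ owned by $\mathcal V$ vanish outside the columns owned by $\mathcal V$. By (A.3) and (19), $\hat R$ has a bounded inverse. Block triangularity shows that $\hat R_{\mathcal V\mathcal V}$ is invertible and $\zeta_i=(\hat R^{-1}v_n)_i=O(n^{-4/5})$.

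The cap is thus inactive for large $n$, and $x_{n+1}=x_n-\hat R^{-1}v_n$. Taylor's formula and (19) give (7).

For the last claim, let $x_n-u^*=O(\varrho_n)$. If $R_{lp}(u^*)=0$, then (19) gives $\hat R_{lp}=0$ eventually, and nobody listens in that slot. Otherwise (A.4) gives $|\Delta(x_n)|\ge C^{-1}\beta_n>6n\beta_n^2$ eventually, and the first copy is used. ∎

*Proof of Lemma 4:* The $\xi_{i,n}$ are independent centered Gaussian variables with variances $\sigma_i^2/(T_n\varrho_n^2)$. We have
$$T_n\varrho_n^2\sim he^{nh/2}\sqrt{\ln n},\qquad\varrho_n^2\sim e^{-nh/2}\sqrt{\ln n}.$$
Hence $\xi_{i,n}/\varrho_n$ has variance $O(1/\ln n)$ and is a.s. bounded. The $Z_{i,n}$ are centered Gaussian and independent over $i$, with
$$\operatorname{Cov}Z_{i,n}=\sum_{t=n_0}^{n-1}\frac{h^2e^{(t-n)h}\sigma_i^2}{T_t\varrho_t^2}d_{i,t}d_{i,t}^T=\frac{\sigma_i^2\varrho_n^2}{\ln n}\big(\bar A_{i,n}+o(1)\big).$$
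Thus $\sum_i\sigma_i^{-2}z_{i,n}^T\bar A_{i,n}z_{i,n}$ is at most $(1+o(1))/\ln n$ times a chi-square variable with $m$ degrees of freedom. For each $\delta>0$, it exceeds $2(1+\delta)$ with probability $O(n^{-1-\delta/2})$. The Borel–Cantelli lemma and (4) complete the proof. ∎

*Proof of Lemma 5:* Replacing the pair of functions $(d_i,d_j)$ by $(\sqrt t\,d_i,d_j)$ reduces the claim to $t=1$, also when $i=j$. The function $\Phi=\operatorname{tr}(A_iA_j^{-1})+2\ln\det A_j$ is periodic. Put $x=A_j^{-1}d_j$. Using $A'=-A/2+dd^T$ in dimension two, we find
$$\Phi'=d_i^TA_j^{-1}d_i+2d_j^Tx-x^TA_ix-2\le d_i^TA_j^{-1}d_i+d_j^TA_i^{-1}d_j-2.$$
Averaging over a period gives $0\le T_{ij}+T_{ji}-2$. ∎
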